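# Data Augmentation and Group Convolutions at Infinite Width: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetry can be built into a neural network or taught to it by data augmentation. Misof, Kessel and Gerken showed that at infinite width the two methods agree on average: a fully connected or convolutional network trained on augmented data has the same mean prediction as a corresponding group convolutional network, on every input and at every training step. We give a short proof of this theorem. We evaluate the group convolutional network only at the identity of the group. There, a one-line induction shows that its kernels equal those of the ordinary network, and the pooling layer then supplies the group average. The argument treats both architectures at once and needs weaker assumptions on the filter supports. We derive the one kernel recursion it uses from the definition of the network.

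## 1 Introduction

Group convolutional neural networks (GCNNs) [2] respect a symmetry for every value of their parameters. Data augmentation leaves the architecture unconstrained and puts the symmetry into the training set. Comparing the two methods requires control over training, which the neural tangent kernel (NTK) [3] provides at infinite width.

In this limit, Misof, Kessel and Gerken [1] proved that the methods give the same ensemble mean. Their result consists of three theorems. First, augmenting the data has the same effect on the mean as averaging the NTK over the group. Second, the averaged NTK of a multilayer perceptron (MLP) is the NTK of a GCNN. Third, the $H$-averaged NTK of a GCNN on a group $N$, such as an ordinary CNN, is the NTK of a GCNN on $H\ltimes N$.

The proof in [1] starts from four layer recursions for kernels with two group indices. It expands them into a nested integral over all layers and removes integrations by changes of variables. For $H\ltimes N$, a second calculation reorders products of group elements whose length grows with the depth. The statement about training relies on a separate theorem on the equivariance of augmented ensembles.

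These steps can be avoided. A GCNN is determined by its features at the identity, so its kernels need no group indices. A convolution then acts on a kernel by transforming both inputs simultaneously and averaging over the filter support. The kernels of the ordinary network are already invariant under simultaneous $H$-transformations. Extending its filters along $H$ therefore leaves them unchanged.

The contributions of this paper are the following.

- We replace the four layer recursions by one recursion without group indices and prove it with the law of large numbers (Theorem 1).
- We prove the statement about training directly, without a theorem on equivariant ensembles, for all compact groups (Theorem 2).
- We obtain both kernel identities from one induction (Theorems 3 and 4). The hidden filter supports may be arbitrary along the augmented group.

## 2 Related Work

**Neural tangent kernels.** The NTK and its recursion for MLPs are due to Jacot, Gabriel and Hongler [3]. Arora et al. [4] treated CNNs, and Yang [5] treated general architectures. For the description of training by a frozen kernel, see [3, 6, 7]. Our derivation of the recursion combines two known devices. One is to condition on the lower layers and show that the conditional covariance concentrates, as in Hanin [8]. The other is to probe a gradient with an independent Gaussian direction, as in forward-gradient methods [9].

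**Equivariance and augmentation.** Li et al. [10] showed that regression with a group-averaged kernel equals regression on augmented data, and that global pooling averages a CNN kernel over translations. Ghosh, Mei and Yu [11, Appendix E.2] extended the first statement to gradient flow, for finite groups and kernels invariant under simultaneous transformations. Equivariance of augmented ensembles was proved in [12, 13]. Duan and Montúfar [14] computed the averaging identity for shallow group convolutional networks. Huang, Flinth and Gerken [15] derived NTK recursions for general representations of finite groups.

The theorem for deep GCNNs is due to [1], whose proof is the only one we know in that generality. That paper also records the transformation rules of the kernels and the agreement of the first-layer GCNN and MLP kernels. The new step here is to carry that agreement through the network one layer at a time.

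## 3 Background

We write $\operatorname{avg}_{s\in S}$ for $|S|^{-1}\int_S \mathrm ds$. Every set over which we average has finite positive measure. Groups are second countable and locally compact. They carry a left Haar measure, which is counting measure in the discrete case.

**Neural tangent kernels.** Let $\phi(f)$ be a scalar feature of a network with input $f$ and random parameters $\theta$. Its neural network Gaussian process (NNGP) kernel and its NTK are

$$
K(f,f')=\lim \mathbb E\big[\phi(f)\phi(f')\big],\qquad
\Theta(f,f')=\lim \mathbb E\big\langle\nabla_\theta\phi(f),\nabla_\theta\phi(f')\big\rangle ,
\tag{1}
$$

where all hidden widths tend to infinity. We collect them in the pair $\Xi=(K,\Theta)$.

Let $D$ be the empirical distribution of the training pairs, $\mathcal L$ a quadratic loss and $\eta$ the learning rate. In the NTK regime, the initial output has mean zero and the tangent kernel is deterministic and constant in time. Since $\mathcal L'$ is affine in the output, taking the expectation of a gradient step gives

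$$
\mu_0=0,\qquad
\mu_{t+1}(f)=\mu_t(f)-\eta\,\mathbb E_{(f',y)\sim D}\big[\Theta(f,f')\,\mathcal L'(\mu_t(f'),y)\big]
\tag{2}
$$

for the ensemble mean, up to terms of order $\eta^2$. As in [1], we work in this regime and call the solution of (2) the *mean prediction at infinite width*. Like [1], we do not reprove that the kernel is frozen. No other result about wide networks is used.

**Group convolutions.** Let $G$ act on a space $X$ by measure-preserving maps. Inputs are functions $f\in L^2(X,\mathbb R^{n_0})$, and they transform by $(gf)(x)=f(g^{-1}x)$. A GCNN has filter supports $S_1\subseteq X$ and $S_2,\dots,S_L\subseteq G$, a pooling window $P\subseteq G$, hidden widths $n_1,\dots,n_{L-1}$ and one output channel. Its lifting, convolution and pooling layers are

$$
[z^1_i(f)](g)=\frac1{\sqrt{n_0|S_1|}}\sum_{j=1}^{n_0}\int_{S_1}\kappa^1_{ij}(x)\,f_j(gx)\,\mathrm dx,
\tag{3}
$$

$$
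[z^{\ell+1}_i(f)](g)=\frac1{\sqrt{n_\ell|S_{\ell+1}|}}\sum_{j=1}^{n_\ell}\int_{S_{\ell+1}}\kappa^{\ell+1}_{ij}(s)\,\sigma\big([z^\ell_j(f)](gs)\big)\,\mathrm ds,
\tag{4}
$$

$$
\mathcal N(f)=\operatorname*{avg}_{g\in P}\,[z^L_1(f)](g).
\tag{5}
$$

For $P=G$ this is the architecture of [1], with only the linear layers numbered. For the trivial group and $S_1=X$ it is an MLP.

The filter entries are independent standard Gaussians. On a continuous support this means white noise, so that (3) and (4) are Wiener integrals and gradients are functional derivatives in $L^2$. The nonlinearity $\sigma$ is locally Lipschitz with polynomially bounded derivative. This includes every Lipschitz function, in particular ReLU. We set $\sigma'=0$ where the derivative does not exist.

## 4 Equivariant kernels at the identity

Let $\phi^\ell_i(f)=[z^\ell_i(f)](e)$ be the features at the identity. Induction on (3) and (4) gives the usual equivariance relation

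$$
[z^\ell_i(f)](g)=\phi^\ell_i(g^{-1}f).
\tag{6}
$$

It therefore suffices to follow the kernel pair $\Xi_\ell=(K_\ell,\Theta_\ell)$ of $\phi^\ell_i$, which does not depend on $i$.

We need three operations on kernel pairs. The first is the MLP update $T\Xi=(K^+,\Theta^+)$, given by

$$
K^+(f,f')=\mathbb E[\sigma(u)\sigma(u')],\qquad
\Theta^+(f,f')=K^+(f,f')+\Theta(f,f')\,\mathbb E[\sigma'(u)\sigma'(u')].
\tag{7}
$$

Here $(u,u')$ is a centered Gaussian vector whose covariance is the Gram matrix of $K$ on $f,f'$. The other two operations average over transformations of the inputs, jointly or separately:

$$
(A_S\Xi)(f,f')=\operatorname*{avg}_{s\in S}\Xi(s^{-1}f,s^{-1}f'),\qquad
(\Pi_P\Xi)(f,f')=\operatorname*{avg}_{g,g'\in P}\Xi(g^{-1}f,g'^{-1}f').
\tag{8}
$$

**Theorem 1 (Kernel recursion at the identity).** *For the network (3)–(5), the limits (1) exist and satisfy*

$$
K_1(f,f')=\Theta_1(f,f')=\frac1{n_0}\operatorname*{avg}_{x\in S_1}f(x)\cdot f'(x),
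\qquad
\Xi_{\ell+1}=A_{S_{\ell+1}}T\,\Xi_\ell .
\tag{9}
$$

*The kernel pair of the output $\mathcal N$ is $\Pi_P\Xi_L$.*

*Proof.* See Appendix A.

By (6), a convolution evaluated at the identity is a dense layer that reads the features of all the inputs $s^{-1}f$, $s\in S_{\ell+1}$. This accounts for the form of (9).

## 5 Comparing augmentation and group convolutions

### 5.1 Training with an averaged kernel

Let a compact group $H$ act on the inputs. Full $H$-augmentation replaces $D$ by the distribution of $(hf',y)$, where $(f',y)\sim D$ and $h$ is independent and uniform on $H$.

**Theorem 2.** *Suppose that two architectures have NTKs $\Theta$ and $\Theta^{\mathrm{aug}}$ with*

$$
\Theta(f,f')=\operatorname*{avg}_{h\in H}\Theta^{\mathrm{aug}}(f,hf').
\tag{10}
$$

*Train the first on $D$ and the second on its full $H$-augmentation. Then their mean predictions at infinite width satisfy $\mu_t(f)=\mu^{\mathrm{aug}}_t(f)$ for every step $t$ and every input $f$.*

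*Proof.* See Appendix B.

This is the theorem of [1, Section 5.1]. The proof uses the invariance of $\mu_t$, which follows at once from (10). The invariance of $\mu_t^{\mathrm{aug}}$, which [1] takes from [12, 13], becomes a consequence.

### 5.2 Averaging the kernels of an MLP

For an MLP, the architecture that satisfies (10) is a GCNN with a global lifting filter.

**Theorem 3.** *Let $G$ be compact. Consider a GCNN with $S_1=X$, $P=G$ and arbitrary supports $S_2,\dots,S_L\subseteq G$, and the MLP with the same depth and nonlinearity. Their kernel pairs satisfy*

$$
\Xi^{\mathrm{GC}}(f,f')=\operatorname*{avg}_{g\in G}\Xi^{\mathrm{FC}}(f,gf').
\tag{11}
$$

*Proof.* This is Theorem 4 below with $H=G$ and $N=\{e\}$. $\square$

The theorem of [1, Section 5.2] is the special case in which the hidden supports are $G$-invariant and $X$ is a homogeneous space.

### 5.3 Averaging the kernels of a CNN

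Let $G=H\ltimes N$ with $H$ compact and $N$ normal. Every element is uniquely a product $hm$ with $h\in H$ and $m\in N$, and $\mathrm dh\,\mathrm dm$ is a left Haar measure on $G$.

**Theorem 4.** *Let $S_1\subseteq X$ be invariant under $H$. Let $N_2,\dots,N_L,P\subseteq N$ be invariant under conjugation by $H$, and let $H_2,\dots,H_L\subseteq H$ be arbitrary sets of positive measure. Consider*

- *the GCNN on $N$ with supports $S_1,N_2,\dots,N_L$ and window $P$;*
- *the GCNN on $G$ with supports $S_1,H_2N_2,\dots,H_LN_L$ and window $HP$.*

*If they have the same nonlinearity, their kernel pairs satisfy*

$$
\Xi^{G}(f,f')=\operatorname*{avg}_{h\in H}\Xi^{N}(f,hf').
\tag{12}
$$

*Proof.* See Appendix B.

The choice $P=N$ gives the theorem of [1, Section 5.3], where $H$ is called $K$. Inserting the NTK components of (11) and (12) into Theorem 2 yields the main result of [1].

**Corollary 5.** *At infinite width, the MLP of Theorem 3 trained with full $G$-augmentation has the same mean prediction as the GCNN trained without augmentation, at every step and on every input. The same holds in Theorem 4 for the network on $N$ trained with full $H$-augmentation and the network on $G$ trained without it.*

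**Remark 6.** For roto-translations, $H=C_n$ and $N=\mathbb R^2$. Since $N$ has infinite volume, pooling needs a window, and any disc centered at the origin satisfies the hypothesis. Suppose that $\sigma(0)=0$ and that the inputs and filters have bounded support. Then a large disc gives global sum pooling, up to a normalization shared by both networks.

## 6 Conclusion

At infinite width, a GCNN evaluated at the identity has the same kernels, layer by layer, as the ordinary network that it extends. The two networks differ only in pooling, which averages the kernel over the group. Data augmentation inserts the same average into the update of the mean prediction.

## Appendix A. Proofs: the kernel recursion

**Proof of Theorem 1.** Let $\Xi_\ell$ denote the pairs defined by (9). We show that they are the limits (1).

*Both kernels are covariances.* Let $\dot\theta=(\dot\kappa^\ell)$ be an independent copy of the filters, and let $\dot\phi=\langle\nabla_\theta\phi,\dot\theta\rangle$ be the derivative of a feature in this direction. Integrating out $\dot\theta$ gives

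$$
\mathbb E[\dot\phi(f)\dot\phi(f')]=\mathbb E\langle\nabla_\theta\phi(f),\nabla_\theta\phi(f')\rangle .
$$

With $Z=(\phi,\dot\phi)^\top$, the two expectations in (1) thus form the diagonal of $\mathbb E[Z(f)Z(f')^\top]$.

Write $S=S_{\ell+1}$. Equations (4) and (6) and the chain rule give

$$
Z^{\ell+1}_i(f)=\frac1{\sqrt{n_\ell|S|}}\sum_{j}\int_S M\big(Z^\ell_j(s^{-1}f)\big)
\begin{pmatrix}\kappa^{\ell+1}_{ij}(s)\\ \dot\kappa^{\ell+1}_{ij}(s)\end{pmatrix}\mathrm ds,
\qquad
M(u,v)=\begin{pmatrix}\sigma(u)&0\\ \sigma'(u)v&\sigma(u)\end{pmatrix}.
$$

Condition on both copies of the filters in layers $1,\dots,\ell$. The channels $Z_i^{\ell+1}$ are then i.i.d. centered Gaussian processes with covariance

$$
C_{\ell+1}(f,f')=\operatorname*{avg}_{s\in S}\ \frac1{n_\ell}\sum_{j=1}^{n_\ell}
M\big(Z^\ell_j(s^{-1}f)\big)\,M\big(Z^\ell_j(s^{-1}f')\big)^\top .
\tag{13}
$$

The same holds in the first layer, with the deterministic covariance $C_1=\operatorname{diag}\Xi_1$.

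For fixed $f$, every moment of $Z^\ell_i(gf)$ is bounded uniformly in $g$ and in the widths. For $\ell=1$ this follows from $\|gf\|_2=\|f\|_2$. It passes to the next layer by conditional Gaussianity and Jensen's inequality in (13), since $M$ is polynomially bounded.

*Law of large numbers.* We prove by induction that

$$
C_\ell(f,f')\longrightarrow\operatorname{diag}\Xi_\ell(f,f')\quad\text{in }L^1,\ \text{for all }f,f'.
\tag{14}
$$

Assume (14) for $\ell$ and fix $s$. Given the layers below $\ell$, the summands in (13) are i.i.d. Their average therefore differs by $O(n_\ell^{-1/2})$ in $L^2$ from their conditional mean

$$
\Phi(\Sigma)=\mathbb E\big[M(u,v)\,M(u',v')^\top\big].
$$

Here $(u,v,u',v')$ is centered Gaussian with covariance $\Sigma$, the $4\times4$ Gram matrix of $C_\ell$ on $s^{-1}f,\ s^{-1}f'$.

By (14), $\Sigma$ converges in probability to the corresponding Gram matrix $\Sigma_\infty$ of $\operatorname{diag}\Xi_\ell$. Under $\Sigma_\infty$, the centered pair $(v,v')$ is independent of $(u,u')$. Multiplying the two matrices and comparing with (7) gives

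$$
\Phi(\Sigma_\infty)=\operatorname{diag}\,(T\Xi_\ell)(s^{-1}f,s^{-1}f').
$$

The map $\Phi$ is continuous at $\Sigma_\infty$, as checked below. So the average over $j$ converges to this matrix in probability, and by the moment bounds also in $L^1$. Dominated convergence in $s$ proves (14) for $\ell+1$.

Taking expectations in (14) proves (9). Since $\mathcal N(f)=\operatorname{avg}_{g\in P}\phi^L_1(g^{-1}f)$, bilinearity and dominated convergence show that the output has the kernel pair $\Pi_P\Xi_L$.

*Continuity of $\Phi$.* Realize $(u,v,u',v')$ as $\Sigma^{1/2}\xi$ for one standard Gaussian vector $\xi$. As $\Sigma\to\Sigma_\infty$, this vector converges pointwise with bounded moments. It suffices to show that $M(u,v)$, and likewise $M(u',v')$, converges in probability to its value at the limit. If $\sigma'$ is continuous, this is immediate.

In general, only the entry $\sigma'(u)v$ needs an argument. It converges if the limit of $v$ is zero, because $\sigma'$ is locally bounded. It also converges if the limit of $u$ has positive variance. In that case the densities of $u$ are uniformly bounded near the limit, and by Lusin's theorem $\sigma'$ agrees with a continuous function outside a set of arbitrarily small measure.

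One of these two cases always applies, because $K_\ell(f,f)=0$ implies $\Theta_\ell(f,f)=0$ for every $f$. This implication holds for $\ell=1$ and is preserved by $A_S$. It is also preserved by $T$, since $\mathbb E[\sigma(u)^2]=0$ forces $\sigma\equiv0$ or $K(f,f)=0$. $\square$

## Appendix B. Proofs: augmentation and group convolutions

**Proof of Theorem 2.** By (10), $\Theta$ is $H$-invariant in its second argument. It is symmetric, so it is also $H$-invariant in its first argument. By (2), every $\mu_t$ is therefore $H$-invariant. Together with (10), this gives

$$
\Theta(f,f')\,\mathcal L'(\mu_t(f'),y)
=\operatorname*{avg}_{h\in H}\ \Theta^{\mathrm{aug}}(f,hf')\,\mathcal L'(\mu_t(hf'),y).
$$

Taking the expectation over $(f',y)\sim D$ shows that $\mu_t$ satisfies the recursion that defines $\mu^{\mathrm{aug}}_t$. Both start at zero, so they are equal. $\square$

**Proof of Theorem 4.** Call a kernel pair *jointly invariant* if $\Xi(hf,hf')=\Xi(f,f')$ for all $h\in H$ and all $f,f'$. Let $\Xi_\ell$ be the kernel pairs (9) of the network on $N$.

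The pair $\Xi_1$ is jointly invariant, because $H$ preserves $S_1$ and its measure. The map $T$ preserves joint invariance, because $(T\Xi)(f,f')$ depends only on $\Xi(f,f)$, $\Xi(f,f')$ and $\Xi(f',f')$. So do $A_{N_\ell}$ and $\Pi_P$, because $m^{-1}h=h\,(h^{-1}mh)^{-1}$ and conjugation by $h$ preserves the uniform distributions on $N_\ell$ and $P$. Hence all $\Xi_\ell$ and $\Xi^N=\Pi_P\Xi_L$ are jointly invariant.

The network on $G$ has the same pairs $\Xi_\ell$. It starts from the same $\Xi_1$, and its recursion gives

$$
A_{H_\ell N_\ell}T\,\Xi_{\ell-1}
=A_{H_\ell}A_{N_\ell}T\,\Xi_{\ell-1}
=A_{H_\ell}\Xi_\ell
=\Xi_\ell .
$$

Its output kernels are therefore $\Xi^G=\Pi_{HP}\Xi_L=\Pi_H\Pi_P\Xi_L=\Pi_H\Xi^N$. By the joint invariance of $\Xi^N$,

$$
\Xi^G(f,f')
=\operatorname*{avg}_{h,h'\in H}\Xi^N(f,hh'^{-1}f')
=\operatorname*{avg}_{h\in H}\Xi^N(f,hf').
\qquad\square
$$
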